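# A Short Proof for Noisy Search with Comparative Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Lim and Auer showed that a target among $n$ points on the line can be found with an expected $O(\log n)$ pairwise comparisons, even though the reliability of a comparison depends on the distances involved. We give a short proof of this theorem for the same algorithm, with a bound at least as strong for all parameter values. The proof counts one set of queries in two ways. It uses no entropy, no minimization of divergences and no restarts, and it also applies in higher dimensions.

## 1 Introduction

We study a search problem from content-based retrieval. A user has an item in mind, and a system tries to display it. The system shows two items at a time, and the user points to the one that seems more like the target. The choice is random, and it is close to a coin flip when both items are about equally far from the target. The main result of [Lim and Auer, 2011] is that, on the line, a rule based on the quartiles of the posterior still needs only logarithmically many queries. Our aim is a simpler proof of this result.

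### 1.1 The comparative feedback model

A target $T$ is drawn uniformly from a known set $\mathcal X=\{x_1,\dots,x_n\}$ of $n\ge2$ points. A query is a pair $\mathcal Q=\{q_1,q_2\}\subseteq\mathcal X$ of distinct points. A query containing $T$ ends the search. Any other query receives a response $R\in\{1,2\}$. Given $T$ and $\mathcal Q$, the response is independent of the past, with

$$\Pr(R=r\mid \mathcal Q,T)=\frac{S(T,q_r)}{S(T,q_1)+S(T,q_2)}.$$

For a distance $d$ and a known $\theta>0$, the similarity measure $S$ is either *polynomial*, $S(x,y)=d(x,y)^{-\theta}$, or *exponential*, $S(x,y)=e^{-\theta d(x,y)}$. We write $N$ for the number of queries, including the final one.

### 1.2 Overview of results

Theorem 1 below contains Theorem 1 of [Lim and Auer, 2011], with its explicit constants, and covers both similarity measures at once. Theorem 2 is their extension to $D$ dimensions, for which they omit the detailed proof. Their separate results on the speedup from showing more than two points are not treated here.

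The original proof measures progress by the entropy of the posterior. It writes the expected entropy loss as a sum of divergences, restricts this sum to two groups of points, and minimizes it over the reference distribution, the two masses and the two response probabilities. This takes five lemmas. A concentrated posterior has little entropy left to lose, so the search is then cut into phases, whose expected lengths are bounded and combined by a recursion over restarts.

We replace these steps by a double count. Say that a query *exposes* a point if it displays the point, or if the algorithm's forecast of the response would be noticeably wrong were that point the target. Then:

- every query exposes a quarter of the posterior mass, because one forecast cannot be close to two separated probabilities;
- the target is exposed only $O(\log n)$ times in expectation, because wrong forecasts raise its expected log-posterior and it is displayed at most once.

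The algorithms, and the distance estimates that separate two groups of points, are due to Lim and Auer. The bound on wrong forecasts is the classical argument of [Solomonoff, 1978] for Bayesian prediction (see also [Hutter, 2007]), and we prove it in full. The log-weight of the target is also a familiar potential in noisy binary search [Dereniowski et al., 2021], where [Gretta and Price, 2023] use it to count queries of a given type. Our contribution is the double count that reduces the theorem to these ingredients.

Later work on comparison-based search includes [Kazemi et al., 2018] for users who may abstain, [Chumbalov et al., 2020] for a probit model, and [Chumbalov et al., 2024] for backtracking search with a scale-free oracle. These papers analyze other algorithms, and we know of no earlier proof of Theorem 1 besides the original.

## 2 Results

Let $a_i$ be the current posterior probability that $T=x_i$, so that initially $a_i=1/n$. The *mass* of a set is the sum of the $a_i$ over its data points. For a query $\mathcal Q$ and $x_i\notin\mathcal Q$, put

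$$p_i=\Pr(R=1\mid\mathcal Q,T=x_i)\in(0,1).$$

The probabilities of receiving response 1 and response 2 are

$$A=\sum_{i:\,x_i\notin\mathcal Q}a_ip_i \qquad\text{and}\qquad \bar A=\sum_{i:\,x_i\notin\mathcal Q}a_i(1-p_i)\le 1-A .$$

We call $A$ the *forecast*. After a response, the two query points have posterior zero,¹ and every other point is updated by Bayes' rule:

$$a_i\leftarrow a_i\,\frac{p_i}{A}\quad\text{if }R=1,\qquad\qquad a_i\leftarrow a_i\,\frac{1-p_i}{\bar A}\quad\text{if }R=2. \tag{1}$$

> ¹ No response is given when $T\in\mathcal Q$. Lim and Auer leave this part of the update implicit. Their proof relies on it when it treats the weight of a query point as a probability of stopping.

### 2.1 Efficient search on the line

Let $x_1<\dots<x_n$ be real numbers, and let $d(x,y)=|x-y|$. Lim and Auer choose each query as follows.

- Set $y_0=x_1$ and $y_4=x_n$. For $s=1,2,3$, let $y_s$ be the first data point such that $[x_1,y_s]$ has mass at least $s/4$.
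- Among the four closed intervals $J_s=[y_{s-1},y_s]$, take a shortest one and call it $J$. Exactly one of the inner intervals $J_2,J_3$ is next to $J$ in the list $J_1,\dots,J_4$. Call it $M$.
- Query the endpoints of $M$, writing $q_1$ for the one shared with $J$.

Ties may be broken in any way. If $M$ is a single point, any other data point may serve as $q_2$.

```
   J (shortest)        M (queried)               J'
 |--------------|-----------------------|------------------|
    p_i ≥ ρ     q1                      q2    p_i ≤ 1/2
```

*Figure 1: The two neighbors of the queried interval, up to reflection.*

As Figure 1 indicates, a target in $J$ produces response 1 with probability at least some $\rho>\frac12$, while a target beyond $M$ does so with probability at most $\frac12$. The value of $\rho$ is

$$\rho=\frac{2^\theta}{1+2^\theta}\quad\text{(polynomial)},\qquad\qquad \rho=\frac{e^{\theta\delta_0}}{1+e^{\theta\delta_0}}\quad\text{(exponential)}.$$

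Here $\delta_0$ is the least distance between two data points, on which Lim and Auer's bound for the exponential measure also depends. Their constant is

$$G_\rho=\tfrac14\left(\mathrm{KL}(\rho\,\|\,\phi)+\mathrm{KL}(\tfrac12\,\|\,\phi)\right),\qquad \phi=\tfrac14+\tfrac12\rho,$$

where $\mathrm{KL}(u\|v)=u\log_2\frac uv+(1-u)\log_2\frac{1-u}{1-v}$. We need it only to compare the bounds.

**Theorem 1.** *Let $\varepsilon=\rho-\frac12$. For either similarity measure, the algorithm above satisfies*

$$\mathrm E[N]\;\le\;\frac{8\ln n}{\varepsilon^2}+4\;\le\;\frac{4\log_2 n}{G_\rho}+4,$$

*where both the uniform target and the responses are random.*

The proof occupies Sections 3.1 and 3.2.

### 2.2 Search in $D$ dimensions

Now let $\mathcal X\subset\mathbb R^D$, with distances given by an $\ell^p$ norm $\|\cdot\|$, $1\le p\le\infty$. Put $c=\frac12(14D)^{-D}$. In this setting Lim and Auer use the following rule.

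- Take a closed ball $B$ of least radius $\lambda\ge 0$ among those of mass at least $c$. Let $q_1$ be any data point in $B$.
- Let $B'$ be the concentric closed ball of radius $7\lambda$. Among the data points outside $B'$, let $q_2$ be one nearest to $q_1$.

**Theorem 2.** *Let $\varepsilon=\frac{3^\theta}{1+3^\theta}-\frac{2^\theta}{1+2^\theta}$. For the polynomial similarity measure, this algorithm satisfies*

$$\mathrm E[N]\le 2(14D)^D\left(\frac{2\ln n}{\varepsilon^2}+1\right).$$

The proof is in Section 3.3.

## 3 Proofs

### 3.1 Preliminaries

Fix $\varepsilon>0$. A query **exposes** $x_i$ if

$$x_i\in\mathcal Q\qquad\text{or}\qquad |p_i-A|\ge\varepsilon/2 .$$

**Lemma 1.** *If every query of an algorithm exposes a set of mass at least $c>0$, then*

$$\mathrm E[N]\le\frac1c\left(\frac{2\ln n}{\varepsilon^2}+1\right).$$

*Proof.* Let $K$ be the number of queries that expose the target. When a query is posed, the exposed set is known, and the target lies in it with conditional probability at least $c$. Hence

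$$\mathrm E[K]\ge\sum_{t\ge1}c\,\Pr(N\ge t)=c\,\mathrm E[N]. \tag{2}$$

For an upper bound, condition on $T=x_i$. Let $Z_t$ be the value of $\ln a_i$ after $t$ queries, left unchanged by the final query and afterwards. Then $Z_0=-\ln n$, and each $Z_t$ takes finitely many values, all in $(-\infty,0]$. By (1) and $\bar A\le1-A$, a query not containing $x_i$ increases $\ln a_i$, in conditional expectation, by at least

$$p_i\ln\frac{p_i}{A}+(1-p_i)\ln\frac{1-p_i}{1-A}=\int_A^{p_i}\frac{p_i-u}{u(1-u)}\,du\ \ge\ 2(p_i-A)^2 .$$

The last step (Pinsker's inequality) uses only $u(1-u)\le\frac14$. The expected increase is therefore never negative, and it is at least $\varepsilon^2/2$ if the query exposes $x_i$.

Let $K_t$ count the non-final queries among the first $t$ that expose $x_i$. Adding up the increases gives

$$\frac{\varepsilon^2}{2}\,\mathrm E[K_t\mid T=x_i]\ \le\ \mathrm E[Z_t-Z_0\mid T=x_i]\ \le\ \ln n .$$

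Let $t\to\infty$, add one for the final query, and average over $i$. We obtain $\mathrm E[K]\le 2\varepsilon^{-2}\ln n+1$, which with (2) proves the lemma. □

### 3.2 Proof of Theorem 1

**Lemma 2.** *With $\varepsilon=\rho-\frac12$, every query of the algorithm in Section 2.1 exposes a set of mass at least $\frac14$.*

*Proof.* The mass up to and including $y_s$ is at least $s/4$, and the mass strictly below $y_{s-1}$ is at most $(s-1)/4$. So each $J_s$ has mass at least $\frac14$, and it suffices to expose all data points in one of them. Query points are exposed by definition.

If $M$ is a single point, then $J=\{q_1\}$ and we are done. Otherwise let $J'$ be the other neighbor of $M$, and consider a point $x_i\notin\mathcal Q$.

- If $x_i\in J$, then $|x_i-q_2|=|x_i-q_1|+|q_1-q_2|$. This is at least $2|x_i-q_1|$, since $J$ is no longer than $M$, and it is also at least $|x_i-q_1|+\delta_0$. Thus $p_i\ge\rho=\frac12+\varepsilon$ for either similarity measure.
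- If $x_i\in J'$, then $x_i$ is closer to $q_2$ than to $q_1$, so $p_i\le\frac12$.

Hence all data points of $J$ are exposed if $A\le\frac12+\frac\varepsilon2$, and all data points of $J'$ are exposed otherwise. □

*Proof of Theorem 1.* Lemmas 1 and 2 give the first inequality. For the second, substitute $\rho=\frac12+\varepsilon$ and $\phi=\frac{1+\varepsilon}2$, and use $\ln(1+u)\le u$ and $\varepsilon<\frac12$:

$$\begin{aligned}
4G_\rho\ln2&=\left(\tfrac12+\varepsilon\right)\ln\left(1+\frac{\varepsilon}{1+\varepsilon}\right)+\left(\tfrac12-\varepsilon\right)\ln\left(1-\frac{\varepsilon}{1-\varepsilon}\right)+\tfrac12\ln\left(1+\frac{\varepsilon^2}{1-\varepsilon^2}\right)\\
&\le\frac32\cdot\frac{\varepsilon^2}{1-\varepsilon^2}\ \le\ 2\varepsilon^2 .
\end{aligned}$$

Therefore $8\varepsilon^{-2}\ln n\le4(\log_2n)/G_\rho$. □

### 3.3 Proof of Theorem 2

By Lemma 1, it suffices to show that each query exposes mass at least $c$. If $\lambda=0$, then $B=\{q_1\}$ is exposed. So let $\lambda>0$.

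The ball $B'$ lies in a cube of side $14\lambda$, which splits into $(14D)^D$ cubes of side $\lambda/D$. Each small cube lies in a ball of radius $\lambda/2$, so it has mass less than $c$ by the minimality of $\lambda$. The complement of $B'$ therefore has mass at least $\frac12\ge c$. In particular, $q_2$ exists. Now consider $x_i\notin\mathcal Q$.

- If $x_i\in B$, then $\|x_i-q_2\|\ge6\lambda\ge3\|x_i-q_1\|$, so $p_i\ge 3^\theta/(1+3^\theta)$.
- If $x_i\notin B'$, then $\|x_i-q_2\|\le\|x_i-q_1\|+\|q_1-q_2\|\le2\|x_i-q_1\|$ by the choice of $q_2$, so $p_i\le 2^\theta/(1+2^\theta)$.

These two thresholds differ by $\varepsilon$. If $A$ is at most their midpoint, all data points in $B$ are exposed. Otherwise all data points outside $B'$ are exposed. □

## 4 Open problems

The argument leaves two questions unanswered.

- The upper bound on the number of exposures holds for each fixed target, whereas (2) averages over targets. Does the algorithm of Section 2.1 use $O(\log n)$ expected queries for every fixed target?
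- What is the smallest coefficient of $\ln n$, as a function of $\theta$, that an algorithm can guarantee on the line for the polynomial measure? We have not tried to optimize it.
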